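# Sharp Mixing Conditions for the Local Convergence of Recursive Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive maximum likelihood (RML) estimates the static parameter of a state-space model online, using the optimal filter and its derivative. On general state spaces its theory has relied on transition densities bounded above and below. We determine how much mixing the algorithm needs near the true parameter. We consider the exact filter in a correctly specified stationary model with a positive observation density, a smooth complete-data log-likelihood with exponential moments, and nonsingular Fisher information.

If the signal is geometrically ergodic, the filter derivative is bounded in every $\mathbb L_r$, uniformly in time and over all parameter sequences in a fixed ball. RML projected onto that ball is strongly consistent, and efficient after averaging. This covers the stochastic volatility model. Conversely, every ergodic signal that is not geometrically ergodic has a regular observation model in which RML stalls.

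We also treat signals mixing at rate $\exp(-cn^b)$, $0<b<1$, under a uniform conditional moment bound. For step sizes $\gamma/(n+n_0)$ with $\gamma$ large enough, the basin of attraction has radius at least of order $n_0^{-(1-b)/2}$, and this order is optimal.

*Key words*: Hidden Markov models, Filter derivative, Geometric ergodicity, Recursive maximum likelihood, Stochastic approximation.

## 1 Introduction

A state-space model describes observations $\{Y_n\}$ through a hidden Markov chain $\{X_n\}$, the signal. The two processes take values in Polish spaces $\mathcal Y$ and $\mathcal X$ with $\sigma$-finite measures $dy$ and $dx$. The signal has initial density $\pi_\theta$ and transition density $f_\theta(x'|x)$. Given the signal, the observations are independent and $Y_n$ has density $g_\theta(\cdot|X_n)$. The parameter $\theta$ lies in an open set $\Theta\subset\mathbb R^d$.

The filter $\eta_n$ is the law of $X_n$ given $Y_{0:n-1}$. Together with its derivative $\zeta_n$ in $\theta$, it determines the gradient of $\log p_\theta(Y_n|Y_{0:n-1})$. RML moves the parameter along this gradient whenever an observation arrives, and never recomputes $\eta_n$ or $\zeta_n$. Both therefore depend on every wrong parameter value used in the past, and the algorithm can only work if they forget these errors.

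For finite state spaces, RML was analyzed by Le Gland and Mevel (1997) and Tadić (2010). For general state spaces, Poyiadjis et al. (2011) gave a particle implementation. Del Moral, Doucet and Singh (2011) proved that its estimate of $\zeta_n$ is uniformly stable when $f_\theta$ and $g_\theta$ are bounded above and below. Under similar assumptions, Olsson and Westerborn Alenlöv (2020) reduced the cost, and Tadić and Doucet (2018a,b) established forgetting of the filter derivatives and convergence of particle RML to a neighborhood of the stationary points. These assumptions exclude the stochastic volatility model on which Del Moral, Doucet and Singh test the method, and those authors suggest Foster–Lyapunov conditions as a way to weaken them.

More is known about the filter itself. At the true parameter, van Handel (2009) proved that ergodicity of the signal and positivity of $g$ imply forgetting, without a rate. Rates that allow for a wrong model were obtained by Douc et al. (2009), Douc and Moulines (2012) and Del Moral and Gerber (2026). They require minorization conditions together with further conditions on the likelihood. We know of no earlier result that derives the convergence of RML from a drift condition on the signal, or that identifies a necessary mixing condition.

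Under the regularity conditions of Section 3, and with nonsingular Fisher information, we prove the following.

1. Geometric ergodicity of the signal, which is equivalent to a Foster–Lyapunov condition, suffices. In a fixed ball around the true parameter, the filter derivative is uniformly stable and RML is consistent and, after averaging, efficient (Theorems 3.1 and 4.1).
2. It is also necessary. Every other ergodic signal has an observation model in which RML stays near its starting point (Theorem 4.3 and Corollary 4.4).
3. For mixing rate $\exp(-cn^b)$ and steps $\gamma/(n+n_0)$ with $\gamma$ large enough, RML converges with probability tending to one if its initial error is $o(n_0^{-(1-b)/2})$. From errors of larger order it can fail with probability tending to one (Theorems 4.2 and 4.3).

The threshold has a simple explanation. Filtering for $n$ steps with a parameter error $\rho$ loses about $n\rho^2$ in log-likelihood. The filter may instead suppose that the signal spent these steps in a set where the parameter has no effect, at a cost of about $n^b$. When $n\rho^2\gg n^b$ it prefers this explanation and learning stops.

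Our results concern the exact filter, correctly specified data and a neighborhood of the true parameter. They do not bound the error of a particle approximation. Section 2 defines the algorithm, Sections 3 and 4 state the results, and the Appendix contains the proofs.

### 1.1 Notation and definitions

The true parameter is $\theta^*$. We write $P$ for the kernel with density $f_{\theta^*}$ and assume that $\pi=\pi_{\theta^*}$ is invariant for $P$. Under $\mathbb P$, the process $(X_n,Y_n)_{n\in\mathbb Z}$ is the stationary model with parameter $\theta^*$. The $\mathbb L_r(\mathbb P)$ norm is $\|\cdot\|_r$, and signed measures carry the total variation norm $\|\cdot\|$.

The signal is *ergodic* if $\|P^n(x,\cdot)-\pi\|\to0$ for all $x$. Its mixing coefficients are
$$\beta(n)=\int\pi(dx)\,\|P^n(x,\cdot)-\pi\|.$$
An ergodic signal is *geometrically ergodic* if $\beta(n)$ decays exponentially. Equivalently, $PV\le\lambda V+K1_{\mathcal C}$ for some $\lambda<1$, $K<\infty$, small set $\mathcal C$ and $\pi$-a.e. finite $V\geq1$ (Nummelin and Tuominen, 1982; Meyn and Tweedie, 2009, Ch. 15).

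A sequence $\boldsymbol\theta=(\theta_k)$ is *$\delta$-close* if $\sup_k|\theta_k-\theta^*|\le\delta$. It is *predictable* if each $\theta_k$, $k\geq0$, is a function of $Y_{0:k-1}$. Derivatives in $\boldsymbol\theta$ are measured in the operator norms induced by $\sup_k|\theta_k|$. The symbol $\nabla$ denotes the derivative at $u=0$ under the common shift $\theta_k\mapsto\theta_k+u$. Positive constants $c,C,c_r,C_r$ may change from line to line.

## 2 The filter derivative along a parameter sequence

Let $q_\theta(x,y,x')=g_\theta(y|x)f_\theta(x'|x)$. For a sequence $\boldsymbol\theta$ and times $j\le n$, define the probability measure
$$\mathbb Q_{j,n}(dx_{j:n})=\frac1{Z_{j,n}}\,\pi_{\theta_j}(x_j)\prod_{k=j}^{n-1}q_{\theta_k}(x_k,Y_k,x_{k+1})\,dx_{j:n}.$$
Its last marginal $\eta_{j,n}$ is the filter started at time $j$. Set
$$\lambda_{j,n}=\log\frac{Z_{j,n+1}}{Z_{j,n}},\qquad \zeta_{j,n}=\nabla\eta_{j,n},\qquad s_{j,n}=\nabla\lambda_{j,n}.$$
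We omit $j$ when it is zero. Differentiation under the integral gives $\zeta_n(\varphi)=\mathrm{Cov}_{\mathbb Q_n}(\varphi(x_n),T_n)$, where
$$T_n=\nabla\log\pi_{\theta_0}(x_0)+\sum_{k<n}\nabla\log q_{\theta_k}(x_k,Y_k,x_{k+1}).$$
The conditional mean $\overline T_n(x_n)=\mathbb Q_n(T_n|x_n)$ obeys a recursion, which leads to the following algorithm. Here $\Pi$ is the projection onto a closed convex set $\Theta_0\subset\Theta$.

**Algorithm 1: Recursive Maximum Likelihood**

- Start from $\theta_0\in\Theta_0$, $\eta_0=\pi_{\theta_0}$ and $\overline T_0=\nabla\log\pi_{\theta_0}$.
- When $Y_n$ arrives, write $g=g_{\theta_n}(Y_n|x)$ and $q=q_{\theta_n}(x,Y_n,x')$, and compute
$$\zeta_n(dx)=\eta_n(dx)\big(\overline T_n(x)-\eta_n(\overline T_n)\big),\qquad s_n=\frac{\eta_n(\nabla g)+\zeta_n(g)}{\eta_n(g)},$$
$$\eta_{n+1}(x')=\frac{\int\eta_n(dx)\,q}{\eta_n(g)},\qquad \overline T_{n+1}(x')=\frac{\int\eta_n(dx)\,q\,(\overline T_n(x)+\nabla\log q)}{\int\eta_n(dx)\,q}.$$
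- Set $\theta_{n+1}=\Pi(\theta_n+\gamma_ns_n)$.

This is Algorithm 2 of Del Moral, Doucet and Singh (2011) with exact integrals, except that we propagate the filter before updating the parameter. The sequence it generates is predictable.

## 3 Stability of the filter derivative

We use the following regularity conditions.

**(B)** The signal is ergodic and $g_{\theta^*}>0$ everywhere. For $\theta$ in a ball around $\theta^*$,
$$\pi_\theta=\pi e^{h^0_\theta},\qquad q_\theta=q_{\theta^*}e^{h_\theta},$$
where $h^0_\theta$ and $h_\theta$ vanish at $\theta^*$ and are $C^4$ in $\theta$. Their derivatives of orders one to four are bounded by functions $H^0(x)\geq1$ and $H(x,y,x')$ respectively. There are $\kappa>0$ and $K<\infty$ such that
$$\mathbb E\,e^{\kappa S_{j,n}}\le K^{n-j+1},\qquad S_{j,n}=H^0(X_j)+\sum_{k=j}^{n-1}H(X_k,Y_k,X_{k+1}).\tag{3.1}$$

The mixing condition is indexed by $b\in(0,1]$.

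**(M$_b$)** $\beta(n)\le C\exp(-cn^b)$. If $b<1$, we also require $\sup_x\mathbb E\big(e^{\kappa H(X_0,Y_0,X_1)}\,|\,X_0=x\big)<\infty$.

The moment conditions hold trivially when $H^0$ and $H$ are bounded. No upper or lower bound is imposed on $f_\theta$, and ergodicity is assumed only at $\theta^*$.

**Theorem 3.1.** *Assume (B) and (M$_1$). There is $\delta>0$ such that, for all $r\geq1$ and $0\le j\le n$,*
$$\Big\|\sup_{\boldsymbol\theta}\big(\|\zeta_n\|+|s_n|\big)\Big\|_r\le C_r,$$
$$\Big\|\sup_{\boldsymbol\theta}\big(\|\zeta_n-\zeta_{j,n}\|+|s_n-s_{j,n}|\big)\Big\|_r\le C_re^{-c_r(n-j)},$$
*where the suprema are over all $\delta$-close sequences.*

The supremum is inside the expectation, so the sequence may be chosen after seeing all the data. With slower mixing, we ask that it be predictable and approach $\theta^*$.

**Theorem 3.2.** *Assume (B) and (M$_b$) with $b<1$. There is $\delta>0$ such that, for every $n_0\geq1$ and every predictable sequence satisfying*
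$$|\theta_k-\theta^*|\le\delta\,(k+n_0)^{-(1-b)/2},\qquad k\geq0,\tag{3.2}$$
*we have $\big\|\,\|\zeta_n\|+|s_n|\,\big\|_r\le C_r$ for all $n\geq0$ and $r\geq1$.*

## 4 Application to recursive parameter estimation

### 4.1 Convergence and efficiency

Under (B) and (M$_b$), Lemma 6.6 shows that $\xi_n=\lim_{j\to-\infty}s_{j,n}(\theta^*)$ is a stationary ergodic martingale difference sequence. Its covariance is the Fisher information,
$$I=\mathbb E\,\xi_0\xi_0^{\mathrm T}=\lim_n n^{-1}\mathrm{Cov}\big(\nabla\log p_{\theta^*}(Y_{0:n-1})\big).$$
Let $\iota$ be the smallest eigenvalue of $I$. An estimator $\hat\theta_n$ is *efficient* if
$$\sqrt n(\hat\theta_n-\theta^*)-\frac{I^{-1}}{\sqrt n}\sum_{k<n}\xi_k\longrightarrow0\quad\text{in probability}.\tag{4.1}$$
By the martingale central limit theorem, this implies $\sqrt n(\hat\theta_n-\theta^*)\Rightarrow\mathcal N(0,I^{-1})$.

A step sequence is *admissible* if it is nonincreasing, $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. We also consider the particular steps
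$$\gamma_n=\gamma\,(n+n_0)^{-a},\qquad n_0\ge1,\quad 1-b/2<a\le1,\quad \gamma\iota\geq1\text{ if }a=1.\tag{4.2}$$
For $a<1$, let $\hat\theta_n=n^{-1}\sum_{k<n}\theta_k$. For $a=1$, let $\hat\theta_n=\theta_n$. When $a=1$, efficiency is asserted only if $\gamma I$ is the identity, which is Fisher scoring after a linear change of parameter.

**Theorem 4.1.** *Assume (B), (M$_1$) and $\iota>0$. There is $\delta>0$ such that the following hold whenever $\Theta_0$ has $\theta^*$ in its interior and lies within distance $\delta$ of $\theta^*$.*

1. *For all admissible steps, $\theta_n\to\theta^*$ almost surely.*
2. *For a constant step $\gamma$, $\ \mathbb E|\theta_n-\theta^*|^2\le e^{-c\gamma n}|\theta_0-\theta^*|^2+C\gamma$ for all $n$.*
3. *For the steps (4.2), $\mathbb E|\theta_n-\theta^*|^2=O(\gamma_n)$ and $\hat\theta_n$ is efficient.*

**Theorem 4.2.** *Assume (B), (M$_b$) with $b<1$, and $\iota>0$. Let $\Theta_0$ have $\theta^*$ in its interior, and use the steps (4.2). There is an event of probability at least*
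$$1-C\big(n_0^{1-b}|\theta_0-\theta^*|^2+n_0^{-c}\big)$$
*on which $\theta_n\to\theta^*$ and (4.1) holds. The constants do not depend on $n_0$ or $\theta_0$.*

### 4.2 Necessity of the mixing conditions

Take any ergodic stationary signal whose law does not depend on $\theta$, and a set $\mathcal C$ with $\pi(\mathcal C)>0$. Consider
$$g_\theta(y|x)=\tfrac12\big(1+\theta y1_{\mathcal C}(x)\big),\qquad y\in\{-1,1\},\quad|\theta|<1,\quad\theta^*=0.\tag{4.3}$$
This model satisfies (B) with constant $H^0$ and $H$. Its score at $\theta^*$ is $\pi(\mathcal C)\sum_kY_k$, so $I=\pi(\mathcal C)^2>0$. The estimation problem is easy, since the sample mean divided by $\pi(\mathcal C)$ is consistent at every $\theta$.

**Theorem 4.3.** *In the model (4.3), let $\Theta_0=[-\delta,\delta]$ with $0<\delta\le1/4$. Let $|\theta_0|\le\delta/2$ and $0<\varepsilon<\delta/2$.*

1. *If the signal is not geometrically ergodic, there is a set $\mathcal C$, depending only on the signal, with the following properties. For constant steps $\gamma\to0$ and every $T$,*
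$$\max_{n\le T/\gamma}|\theta_n-\theta_0|\to0\quad\text{in probability}.$$
*Moreover, for some admissible steps, $\mathbb P(\sup_n|\theta_n-\theta_0|\le\varepsilon)\geq1-\varepsilon$.*

2. *Suppose that $\mathbb P(X_0,\dots,X_{n-1}\notin\mathcal C)\geq\exp(-Kn^b)$ for all $n\geq1$, where $0<b<1$. Let $\gamma_n=\gamma(n+n_0)^{-a}$ with $(1+b)/2<a\le1$. Then, for all large $n_0$,*
$$\mathbb P\Big(\sup_n|\theta_n-\theta_0|\le C\,n_0^{(1+b)/2-a}\Big)\geq1-\varepsilon,$$
*where $C$ does not depend on $n_0$ or $\theta_0$.*

Theorem 4.1(1) and Theorem 4.3(1), with $\theta_0=\delta/2$, give a characterization.

**Corollary 4.4.** *For an ergodic stationary signal whose law does not depend on $\theta$, the following are equivalent.*

- *The signal is geometrically ergodic.*
- *For every family $g_\theta$ satisfying (B) with nonsingular Fisher information, there is a closed ball $\Theta_0$ of positive radius centered at $\theta^*$ such that $\theta_n\to\theta^*$ almost surely, for all $\theta_0\in\Theta_0$ and all admissible steps.*

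The radius in Theorem 4.2 is also sharp for $a=1$. Let the signal be the time to the next renewal of a renewal process whose gaps exceed $n$ with probability $\exp(-n^b)$, and let $\mathcal C=\{0\}$. This chain satisfies (M$_b$) (Tuominen and Tweedie, 1994). It satisfies the hypothesis of Theorem 4.3(2) because $\pi(n)$ is proportional to $\exp(-n^b)$. As $n_0\to\infty$, the probability that $\theta_n\to\theta^*$ therefore tends to one if $n_0^{(1-b)/2}|\theta_0|\to0$, and to zero if $n_0^{(1-b)/2}|\theta_0|\to\infty$.

### 4.3 Stochastic volatility

Let $X_{n+1}=\phi X_n+\sigma V_{n+1}$ and $Y_n=\tau e^{X_n/2}W_n$, with independent standard Gaussian noises. The parameter is $\theta=(\phi,\sigma,\tau)\in(-1,1)\times(0,\infty)^2$, and $\pi_\theta$ is the stationary law. The signal is geometrically ergodic and $g_\theta>0$.

We may take $H^0=C(1+x^2)$ and $H=C(1+x^2+x'^2+y^2e^{-x})$. Then $S_{0,n}\le C\sum_{k\le n}(1+X_k^2+W_k^2)$. The Gaussian vector $(X_{0:n},W_{0:n})$ has covariance eigenvalues bounded uniformly in $n$, so (3.1) holds.

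To check that $\iota>0$, let $F$ be bounded and $v\in\mathbb R^3$. The sum $\sum_{k<n}F(Y_k,Y_{k+1})$ has variance $O(n)$. Its covariance with $v\cdot\nabla\log p_{\theta^*}(Y_{0:n})$ is $n\,v\cdot\nabla\mathbb E_\theta F(Y_0,Y_1)$. Thus $v^{\mathrm T}Iv=0$ forces $v\cdot\nabla\mathbb E_\theta F(Y_0,Y_1)=0$ for all bounded $F$.

Apply this to the characteristic function of $(\log Y_0^2,\log Y_1^2)$ near the origin. It follows that $\log\tau^2$, $\sigma^2/(1-\phi^2)$ and $\phi\sigma^2/(1-\phi^2)$ all have zero derivative along $v$, so $v=0$. Theorems 3.1 and 4.1 therefore apply at every $\theta^*$.

## 5 Conclusion

For regular, correctly specified models, geometric ergodicity is exactly the property of the signal that guarantees a fixed basin of attraction for exact RML. Under stretched exponential mixing the guaranteed basin shrinks with the step size, at a rate we have determined for steps of order $1/n$. For signals with polynomial return-time tails, Theorem 4.3(2) gives failure for every exponent $a\in(1/2,1]$, but we have not proved a matching positive result. It also remains to determine how many particles are needed to preserve Theorem 4.1.

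## 6 Appendix

We use four published results.

**(F1)** If the signal is ergodic and $g>0$, the filters started from any two laws merge in total variation almost surely, whatever the true initial law (van Handel, 2009, Sections 1 and 5).

**(F2)** Let $(W_i)$ be a stationary Markov chain with mixing coefficients $O(e^{-cn^b})$, $0<b\le1$. For bounded $\varphi$ and $\varepsilon>0$, there is $c'>0$ such that
$$\mathbb P\Big(\Big|n^{-1}\sum_{i<n}\varphi(W_i)-\mathbb E\varphi(W_0)\Big|>\varepsilon\Big)=O(e^{-c'n^b}).$$
For $b<1$ this follows from Merlevède et al. (2011, Theorem 1). For $b=1$ the chain is geometrically ergodic (Nummelin and Tuominen, 1982), and it follows from Dedecker and Gouëzel (2015).

**(F3)** An ergodic chain has a set $\mathcal C$ with $\pi(\mathcal C)>0$ such that $P^m(x,\cdot)\geq\epsilon\,\pi(\cdot|\mathcal C)$ on $\mathcal C$, for some $m\geq1$ and $\epsilon>0$ (Meyn and Tweedie, 2009, Theorem 5.2.1).

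**(F4)** Suppose an ergodic chain satisfies $P^{n(x)}V(x)\le\lambda^{n(x)}(V(x)+K1_{\mathcal C'}(x))$, where $n(x)\geq1$, $\lambda<1$, and $V\geq1$ is bounded on the small set $\mathcal C'$. Then $\|P^n(x,\cdot)-\pi\|\le CV(x)e^{-cn}$ (Meyn and Tweedie, 2009, Theorem 19.1.3).

The first lemma turns (F1) into a regeneration scheme in the spirit of Nummelin splitting. The scheme depends on the observations, is common to all nearby parameters, and succeeds more than half of the time.

For a block $y=y_{0:m-1}$, let $k^{\boldsymbol\theta}_y(x_0,x_m)=\int\prod_{i<m}q_{\theta_i}(x_i,y_i,x_{i+1})\,dx_{1:m-1}$. Define $k_y$ and $k_y^\pm$ in the same way from $q_{\theta^*}$ and $q_{\theta^*}e^{\pm\delta_1H}$. Then $k^-\le k^{\boldsymbol\theta}\le k^+$ for $\delta_1$-close sequences.

**Lemma 6.1.** *Assume (B). There are $m$ and nonnegative measurable functions $\alpha_y(x)$ and $\nu_y(x')$ such that, for all small $\delta_1$,*
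$$k^-_y(x,x')\geq\alpha_y(x)\nu_y(x'),\qquad \mathbb E\,\frac{\alpha_Y(X_0)\nu_Y(X_m)}{k^+_Y(X_0,X_m)}\geq\frac23,\qquad Y=Y_{0:m-1}.$$

*Proof.* Consider first blocks of length $l$. Let $a_y(x)=\int k_y(x,x')dx'$ be the density of $y$ given $X_0=x$, and let $p_y$ be the density of $X_l$ given $y$. Both are set to zero where infinite or undefined. By (F1) and bounded convergence,
$$\int\pi(x)\,|k_y(x,x')-a_y(x)p_y(x')|\,dx\,dy\,dx'\to0\quad\text{as }l\to\infty.$$
Also $k^-\uparrow k$ as $\delta_1\downarrow0$. With $\epsilon=1/20$, we can thus choose $l$, $\delta_1$ and a function $r_y(x,x')\in[0,1]$ such that
$$k_y^-(x,x')\geq a_y(x)p_y(x')(1-r_y(x,x')),\qquad\int\pi(x)a_y(x)p_y(x')r_y(x,x')\le\epsilon^2 .$$

Take $m=2l$ and a block $(y,z)$. Let $w=\int p_y(x')a_z(x')dx'$ and
$$u(x)=\frac1w\int p_y(x')a_z(x')r_y(x,x')\,dx',\qquad v(x'')=\frac1w\int p_y(x')a_z(x')r_z(x',x'')\,dx'.$$
Composing the two halves gives
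$$k^-_{(y,z)}(x,x'')\geq w\,a_y(x)p_z(x'')\big(1-u(x)-v(x'')\big).$$
The minorization therefore holds with $\alpha=(1-2\epsilon)wa_y1_{\{u\le\epsilon\}}$ and $\nu=p_z1_{\{v\le\epsilon\}}$. We put $\alpha=\nu=0$ if $w\in\{0,\infty\}$.

Under the probability density $\pi(x)a_y(x)\,w\,p_z(x'')$, both $u$ and $v$ have mean at most $\epsilon^2$. For $v$ this uses the invariance relation $\int\pi(a_y)p_y\,dy=\pi$. Markov's inequality gives $\int\pi\alpha\nu\geq(1-2\epsilon)^2>2/3$.

Now keep $\alpha,\nu$ fixed and decrease $\delta_1$. The minorization persists. By (3.1), $k^+\downarrow k$ almost everywhere, so the expectation in the statement tends to $\int\pi\alpha\nu$. ∎

Fix such a $\delta_1\le\min(1,\kappa/8)$, small enough for (B) to apply. Under $\mathbb P$ and under each $\mathbb Q_{j,n}$, attach independent uniform variables $U_i$ to the times $i$. Call the block $[i,i+m]$ *good* if $U_i<\alpha\nu/k^+$, and *marked* if $U_i<\alpha\nu/k^{\boldsymbol\theta}$. These ratios are evaluated at $(x_i,Y_{i:i+m-1},x_{i+m})$. Good blocks are marked, and goodness does not depend on $\boldsymbol\theta$.

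Place $\lfloor(l-k)/m\rfloor$ consecutive blocks in $[k,l]$, starting at $k$. Let $\mathcal B_{k,l}$ be the event that at most half of them are good. Under $\mathbb P$, the goodness indicator and final state of successive blocks form a stationary Markov chain. Its mixing coefficient at lag $i$ is at most $\beta((i-1)m)$. By (F2),
$$\mathbb P(\mathcal B_{k,l})\le Ce^{-c(l-k)^b}.\tag{6.1}$$

The next lemma compares two conditionally independent copies of the signal, as in Kleptsyna and Veretennikov (2008) and Douc et al. (2009). Write $\Phi_{j,n}=(\eta_{j,n},\lambda_{j,n})$, with norm $\|\eta\|+|\lambda|$.

**Lemma 6.2.** *Let $j,j'\le k\le l\le n$. Let $\boldsymbol\theta$ and $\boldsymbol\theta'$ be $\delta_1$-close and agree from time $k$ on. Primes denote objects built from $\boldsymbol\theta'$.*

1. *If $E$ is an event determined by $(x_i,U_i)_{i\geq l}$, then*
$$|\mathbb Q_{j,n}(E)-\mathbb Q'_{j',n}(E)|\le\mathbb Q_{j,n}(\mathcal B_{k,l})+\mathbb Q'_{j',n}(\mathcal B_{k,l}).$$
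2. *We have*
$$1\wedge\|\Phi_{j,n}-\Phi'_{j',n}\|\le4\sum_{n'\in\{n,n+1\}}\big(\mathbb Q_{j,n'}(\mathcal B_{k,n})+\mathbb Q'_{j',n'}(\mathcal B_{k,n})\big).$$

*Proof.* For a pair of paths, let $G$ be the event that some block in $[k,l]$ is marked for both. Two strict majorities intersect, so $G$ holds unless one of the paths lies in $\mathcal B_{k,l}$.

Take the product of the two unnormalized path measures up to time $l$, and decompose $G$ according to the first block marked for both paths. A marked block has transition weight $\alpha(x)\nu(x')$. The two states at its end therefore have joint density proportional to $\nu\otimes\nu$, and both are then propagated by the same kernels. Hence the integral of $1_G\,\varphi(x_l)\psi(x'_l)$ is symmetric in the nonnegative functions $\varphi$ and $\psi$.

For part 1, let $\psi(x)$ be the total weight of the continuations from $x_l=x$ to time $n$, and let $\varphi(x)$ be the weight of those in $E$. By symmetry, $G$ contributes zero to the difference of the two probabilities.

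Part 1 with $l=n$ bounds $\|\eta_{j,n}-\eta'_{j',n}\|$ by twice the sum in part 2. Next take $l=n$, $\varphi=g_{\theta_n}(Y_n|\cdot)$ and $\psi=1$. Symmetry gives
$$Z_{j,n+1}Z'_{j',n}(1-e_1)=Z_{j,n}Z'_{j',n+1}(1-e_2),$$
where $e_1=(\mathbb Q_{j,n+1}\otimes\mathbb Q'_{j',n})(G^c)$ and $e_2=(\mathbb Q_{j,n}\otimes\mathbb Q'_{j',n+1})(G^c)$. Thus $1\wedge|\lambda_{j,n}-\lambda'_{j',n}|\le2(e_1+e_2)$, and part 2 follows. ∎

Let $\mathbb Q^*_{j,n}$ be the true conditional law of $X_{j:n}$ given $Y_{j:n-1}$, and let
$$\Lambda=\exp\Big(h^0_{\theta_j}(x_j)+\sum_{k=j}^{n-1}h_{\theta_k}(x_k,Y_k,x_{k+1})\Big).$$
For $F\geq0$, Jensen's inequality gives
$$\mathbb Q_{j,n}(F)=\frac{\mathbb Q^*_{j,n}(F\Lambda)}{\mathbb Q^*_{j,n}(\Lambda)}\le\mathbb Q^*_{j,n}(F\Lambda)\,\mathbb Q^*_{j,n}(\Lambda^{-1}).\tag{6.2}$$
For $\rho$-close sequences, $|\log\Lambda|\le\rho S_{j,n}$.

**Lemma 6.3.** *On $\delta_1$-close sequences, the derivatives of $\Phi_{j,n}$ of orders one to four are bounded by a random variable $\Xi_{j,n}\geq1$ with $\|\Xi_{j,n}\|_r\le C_r(n-j+1)^4$.*

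*Proof.* Write $S=S_{j,n}$ and $M=\mathbb Q^*_{j,n}(e^{3\delta_1S})$. By (3.1), $\mathbb EM\le K^{n-j+1}$. In particular $M$ is finite almost surely, which justifies differentiation under the integral.

The derivatives of $\log\Lambda$ are bounded by $S\geq1$. By the chain rule and Hölder's inequality, those of $\log Z_{j,n}$ and $\eta_{j,n}$ are bounded by $C\,\mathbb Q_{j,n}(S^4)$. By (6.2), $\mathbb Q_{j,n}(e^{\delta_1S})\le M$, so $\mathbb Q_{j,n}(S^4)\le C(1+\log M)^4$. The bound on $\mathbb EM$ gives $\|\log M\|_r\le C_r(n-j+1)$. The same argument applies to $\log Z_{j,n+1}$. ∎

Define
$$D_{n,0}=\Phi_{n,n},\qquad D_{n,L}=\Phi_{n-L,n}-\Phi_{n-L+1,n}\quad(L\geq1),$$
and let $\rho_L=\delta_2(L+1)^{b-1}$. Let $A_{n,L}$ be the supremum, over $\rho_L$-close sequences, of the norms of the first three derivatives of $D_{n,L}$. It is a function of $Y_{n-L:n}$, and this function does not depend on $n$.

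**Lemma 6.4.** *Assume (B) and (M$_b$). If $\delta_2\le\delta_1/2$ is small enough, then $\|A_{n,L}\|_r\le C_r\exp(-c_rL^b)$ for all $r\geq1$.*

*Proof.* Lemma 6.3 covers $L=0$. Let $L\geq1$, $n-L\le j\le k\le n-L+1$ and $n'\in\{n,n+1\}$. Take suprema over $2\rho_L$-close sequences. By (6.2) and Hölder's inequality,
$$\mathbb E\sup_{\boldsymbol\theta}\mathbb Q_{j,n'}(\mathcal B_{k,n})\le\mathbb P(\mathcal B_{k,n})^{1/2}\big(\mathbb Ee^{8\rho_LS_{j,n'}}\big)^{1/2}\le Ce^{-cL^b}.\tag{6.3}$$
For the last step, Jensen's inequality and (3.1) bound the second factor by $\exp(C\delta_2(L+1)^b)$, and (6.1) absorbs this when $\delta_2$ is small. By Lemma 6.2(2), the variable $\epsilon=1\wedge\sup_{\boldsymbol\theta}\|D_{n,L}\|$ has mean at most $Ce^{-cL^b}$.

We now interpolate between this bound and Lemma 6.3. Put $\Xi=\Xi_{n-L,n}+\Xi_{n-L+1,n}$ and suppose that $\epsilon<1$. Compare a derivative of order $i\le3$, at a $\rho_L$-close sequence and in unit directions, with the mixed finite difference of step $t=\rho_L\epsilon^{1/4}/6$. All points involved are $2\rho_L$-close, so the derivative is at most $2^i\epsilon t^{-i}+it\,\Xi$. Hence
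$$A_{n,L}\le C\rho_L^{-3}\,\Xi\,\epsilon^{1/4}.$$
This bound is trivial when $\epsilon=1$. Hölder's inequality, Lemma 6.3 and $\epsilon\le1$ complete the proof. ∎

### 6.1 Proof of Theorem 3.1

For $b=1$ we have $\rho_L=\delta_2$ for all $L$. Differentiate the identities
$$\Phi_{0,n}=\sum_{L=0}^nD_{n,L},\qquad\Phi_{0,n}-\Phi_{j,n}=\sum_{L=n-j+1}^nD_{n,L},$$
and sum the bounds of Lemma 6.4. ∎

### 6.2 Proof of Theorem 3.2

The proof of Lemma 6.4 charges $\rho L$ for a parameter error $\rho$ lasting $L$ steps. For predictable sequences the cost is only $\rho^2L$, and this yields the sharp exponent.

Put $\bar n=n+n_0$ and $\ell=\min(n,\lfloor\bar n^{1/4}\rfloor)$. Then $(\ell+1)^2\le4(\bar n-\ell)$. If $\delta\le\delta_2/4$, a sequence satisfying (3.2) with $2\delta$ in place of $\delta$ is therefore $\rho_\ell$-close on $[n-\ell,n]$.

**Lemma 6.5.** *Under the assumptions of Theorem 3.2, with $\delta$ small, $\|\nabla\Phi_{0,n}-\nabla\Phi_{n-\ell,n}\|_r\le C_r/\bar n$.*

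*Proof.* We may assume that $\ell<n$. First let $\boldsymbol\theta$ be any predictable sequence satisfying (3.2) up to time $n$ with $2\delta$ in place of $\delta$. Let $n'\in\{n,n+1\}$.

For $p=\pm4$ we have $e^{ph}-1-p(e^h-1)\le Ch^2e^{4|h|}$. Since $\mathbb E(e^{h_\theta}|X_0)=1$, the conditional moment bound in (M$_b$) gives
$$\mathbb E(e^{ph_\theta}|X_0)\le1+C|\theta-\theta^*|^2.$$
The initial density satisfies the analogous bound.

For $i\geq0$, put $k_i=n-2^{i+1}\ell$. Let $\boldsymbol\theta^i$ equal $\theta^*$ before time $k_i$ and $\boldsymbol\theta$ from then on. Write $\mu_i$ for the corresponding measure $\mathbb Q_{0,n'}$, and $\Lambda_i$ for its likelihood ratio evaluated at the true signal. Any $L$ of the terms $|\theta_k-\theta^*|^2$, $k\le n$, sum to at most $4\delta^2L^b/b$. By predictability and successive conditioning,
$$\|\Lambda_i^{\pm1}\|_4\le C\exp\big(C\delta^2(2^i\ell)^b\big).$$
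For $\mathcal B=\mathcal B_{k,l}$ with $0\le k\le l\le n$, inequality (6.2) now gives
$$\mathbb E\mu_i(\mathcal B)\le\mathbb P(\mathcal B)^{1/2}\|\Lambda_i\|_4\|\Lambda_i^{-1}\|_4\le C\,\mathbb P(\mathcal B)^{1/2}e^{C\delta^2(2^i\ell)^b}.\tag{6.4}$$

Let $E=\mathcal B_{n-\ell,n}$. For small $\delta$, (6.1) and (6.4) show that $\mathbb E\mu_0(E)\le Ce^{-c\ell^b}$. If $k_i>0$, apply Lemma 6.2(1) on the window $[k_i,n-\ell]$, whose length is at least $2^i\ell$. With (6.1) and (6.4) this gives
$$\mathbb E|\mu_{i+1}(E)-\mu_i(E)|\le Ce^{-c(2^i\ell)^b}.$$
Once $k_i\le0$, we have $\mu_i=\mathbb Q_{0,n'}$. Summing over $i$ gives $\mathbb E\,\mathbb Q_{0,n'}(E)\le Ce^{-c\ell^b}$. By (6.3), the same bound holds for $\mathbb Q_{n-\ell,n'}(E)$. Lemma 6.2(2) then yields
$$\mathbb E\big(1\wedge\|\Phi_{0,n}-\Phi_{n-\ell,n}\|\big)\le Ce^{-c\ell^b}.\tag{6.5}$$

Now let $\boldsymbol\theta$ satisfy (3.2), and let $e$ be a coordinate vector. Put
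$$G(u)=(\Phi_{0,n}-\Phi_{n-\ell,n})(\boldsymbol\theta+ue),\qquad\epsilon(u)=1\wedge\|G(u)\|.$$
The bound (6.5) applies at $u=0$ and at $u=t=\delta\bar n^{-5}$. With $\Xi=\Xi_{0,n}+\Xi_{n-\ell,n}$,
$$\|G'(0)\|\le(t^{-1}+\Xi)\big(\epsilon(0)+\epsilon(t)\big)+t\,\Xi.$$
This is Taylor's formula when both values of $\epsilon$ are below one, and it is trivial otherwise. Since $\|\Xi\|_r\le C_r\bar n^4$ and $\ell=\lfloor\bar n^{1/4}\rfloor$, the lemma follows. ∎

Theorem 3.2 follows from Lemmas 6.4 and 6.5, because $\|\nabla\Phi_{n-\ell,n}\|\le\sum_{L\le\ell}A_{n,L}$. ∎

### 6.3 Proof of Theorems 4.1 and 4.2

We combine the martingale approximation of Gordin (1969) with the averaging argument of Polyak and Juditsky (1992). Below, $\mathcal O(x)$ denotes a random quantity whose $\mathbb L_r$ norm is at most $C_rx$ for every $r$.

Let $\mathcal F_n=\sigma(Y_k,\,k<n)$. Writing $D^\lambda_{n,L}$ for the second component of $D_{n,L}$, set
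$$\xi_n=\sum_{L\geq0}\nabla D^\lambda_{n,L}(\theta^*),\qquad J_n=\sum_{L\geq0}\nabla^2D^\lambda_{n,L}(\theta^*),\qquad A_n=\sum_{L\geq0}A_{n,L}.$$
By Lemma 6.4, these series converge in every $\mathbb L_r$ and define stationary ergodic sequences.

**Lemma 6.6.** *We have $\mathbb E(\xi_n|\mathcal F_n)=0$ and $\mathbb EJ_n=-I$, and the two expressions for $I$ in Section 4.1 agree. For $G_n=J_n+tA_n\mathrm{Id}$, with $t\geq0$ fixed,*
$$G_n-\mathbb EG_n=m_n+z_n-z_{n+1},\tag{6.6}$$
*where $z_n$ is $\mathcal F_n$-measurable, $m_n$ is a martingale difference with $\mathbb E(m_n|\mathcal F_n)=0$, and both are $\mathcal O(1)$.*

*Proof.* At a constant parameter, $\lambda_{j,n}$ is the log conditional density of $Y_n$ given $Y_{j:n-1}$. Condition (3.1) permits differentiation under the expectation. At $\theta^*$ we therefore have the usual identities
$$\mathbb E(s_{j,n}|Y_{j:n-1})=0,\qquad\mathbb E\nabla^2\lambda_{j,n}=-\mathbb Es_{j,n}s_{j,n}^{\mathrm T}.$$
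Letting $j\to-\infty$ proves the first two claims. The score is a sum of the orthogonal terms $s_{0,k}(\theta^*)$, whose covariances tend to $\mathbb E\xi_0\xi_0^{\mathrm T}$. This proves the third.

Truncate the series defining $G_k$ at $L\le k/2$. The error has $\mathbb L_r$ norm at most $C_re^{-c_rk^b}$. The truncated sum depends only on observations from time $\lceil k/2\rceil$ on. By Hölder's inequality, its conditional mean given $\mathcal F_0$ is within $C_r\beta(\lceil k/2\rceil)^{1/(2r)}$ of its mean in $\mathbb L_r$. Thus
$$z_n=\sum_{k\geq n}\mathbb E(G_k-\mathbb EG_k|\mathcal F_n)$$
converges in every $\mathbb L_r$, and (6.6) defines $m_n$ with the stated properties. ∎

We treat both theorems together. If $b=1$, put $r_n=\delta$ and $\ell=n$. If $b<1$, put $r_n=\delta\bar n^{-(1-b)/2}$ and keep $\ell$ as in Section 6.2. In this second case we study an auxiliary algorithm that projects its $n$th iterate onto the ball of radius $r_n$ around $\theta^*$. The bound of Theorem 4.2 is trivial unless $n_0$ is large and $|\theta_0-\theta^*|<r_0$. We may therefore assume both, and in particular that these balls lie in $\Theta_0$.

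Choose $\delta\le\delta_2$ small enough for the preceding results, and such that $\delta\,\mathbb EA_0\le\iota/4$. Write $\Delta_n=\theta_n-\theta^*$, so that $|\Delta_n|\le r_n$.

**Expansion of the increment.** Theorems 3.1 and 3.2 give $s_n=\mathcal O(1)$. Since $r_n-r_{n+1}\le C\gamma_n$, it follows that $\Delta_{n+1}-\Delta_n=\mathcal O(\gamma_n)$.

We have $s_n=\sum_{L\le\ell}\nabla D^\lambda_{n,L}(\boldsymbol\theta)+\mathcal O(\gamma_n)$. There is no error term for $b=1$, and Lemma 6.5 gives it for $b<1$. Replacing $\boldsymbol\theta$ by the constant sequence $\theta_n$ changes the $L$th term by at most $A_{n,L}\sum_{k=n-L}^{n-1}|\Delta_{k+1}-\Delta_k|$. Expanding at $\theta^*$ and bounding the terms $L>\ell$ by Lemma 6.4, we obtain
$$s_n=\xi_n+J_n\Delta_n+R_n,\qquad|R_n|\le A_n|\Delta_n|^2+\mathcal O\big(\hat\gamma_n+(n+1)^{-2}\big),\tag{6.7}$$
where $\hat\gamma_n=\sum_{k=0}^n\gamma_k(n-k+1)^{-3}$. Young's convolution inequality gives $\sum\hat\gamma_n^2\le C\sum\gamma_n^2$. For constant steps and for (4.2), $\hat\gamma_n\le C\gamma_n$.

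**A Lyapunov inequality.** Let $G_n=J_n+\delta A_n\mathrm{Id}$, so that $\mathbb EG_n\le-\frac34\iota\,\mathrm{Id}$. The projections do not increase the distance to $\theta^*$. By (6.7),
$$|\Delta_{n+1}|^2\le|\Delta_n|^2+2\gamma_n\big(\Delta_n\cdot\xi_n+\Delta_n^{\mathrm T}G_n\Delta_n\big)+\mathcal O\big(\gamma_n\hat\gamma_n+\gamma_nr_n(n+1)^{-2}\big).$$
With $z_n$ from (6.6), define $W_n=|\Delta_n|^2+2\gamma_n\Delta_n^{\mathrm T}z_n\Delta_n$. We have
$$\gamma_{n+1}\Delta_{n+1}^{\mathrm T}z_{n+1}\Delta_{n+1}-\gamma_n\Delta_n^{\mathrm T}z_{n+1}\Delta_n=\mathcal O(\gamma_n^2+\gamma_n-\gamma_{n+1}).$$
Inserting (6.6) and conditioning gives
$$\mathbb E(W_{n+1}|\mathcal F_n)\le W_n-\tfrac32\iota\gamma_n|\Delta_n|^2+e_n,\tag{6.8}$$
where $e_n\geq0$ is $\mathcal F_n$-measurable and
$$e_n=\mathcal O\big(\gamma_n\hat\gamma_n+\gamma_n-\gamma_{n+1}+\gamma_nr_n(n+1)^{-2}\big).$$

**Convergence.** For admissible steps, $\sum\mathbb Ee_n<\infty$ and $\sum\gamma_n^2\mathbb E|z_n|^2<\infty$. Hence $\gamma_nz_n\to0$ almost surely, and $z^*=\sup_n2\gamma_n|z_n|$ is integrable. The process
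$$W_n+\mathbb E\Big(z^*+\sum_{k\geq n}e_k\,\Big|\,\mathcal F_n\Big)$$
is a nonnegative supermartingale, as is its second term. So $W_n$ converges almost surely, and therefore so does $|\Delta_n|^2$. Summing (6.8) shows that $\sum\gamma_n\mathbb E|\Delta_n|^2<\infty$. Since $\sum\gamma_n=\infty$, the limit is zero. This proves Theorem 4.1(1).

**Mean square error.** Taking expectations in (6.8),
$$\mathbb EW_{n+1}\le\big(1-\tfrac32\iota\gamma_n\big)\mathbb EW_n+\mathbb Ee_n+C\gamma_n^2.$$
For a constant step $\gamma\le2/(3\iota)$, iteration gives Theorem 4.1(2). For larger $\gamma$ that bound is trivial. For the steps (4.2) with $n_0$ fixed, $\mathbb Ee_n=O(\gamma_n^2)$, and induction gives $\mathbb E|\Delta_n|^2=O(\gamma_n)$. When $a=1$ the induction uses $\frac32\iota\gamma>1$.

**Removing the auxiliary projections.** Let $b<1$. For large $n_0$,
$$r_{n+1}^{-2}-r_n^{-2}\le r_{n+1}^{-2}/\bar n\le\tfrac32\iota\gamma_nr_{n+1}^{-2}.$$
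Dividing (6.8) by $r_{n+1}^2$ therefore gives
$$\mathbb E(W_{n+1}/r_{n+1}^2|\mathcal F_n)\le W_n/r_n^2+e'_n,\qquad e_n'=\mathcal O\big(\gamma_n^2r_n^{-2}+\gamma_nr_n^{-1}(n+1)^{-2}\big),$$
with $e_n'\geq0$ adapted and constants independent of $n_0$. Since $2a+b>2$, we have $\mathbb E(z^*+\sum e_n')\le Cn_0^{-c}$.

The supermartingale $W_n/r_n^2+\mathbb E(z^*+\sum_{k\geq n}e_k'|\mathcal F_n)$ dominates $|\Delta_n|^2/r_n^2$. By the maximal inequality,
$$\mathbb P\big(|\Delta_n|\geq r_n\text{ for some }n\big)\le|\Delta_0|^2/r_0^2+Cn_0^{-c}.$$
Outside this event no projection is active. The auxiliary algorithm then coincides with Algorithm 1, and $|\Delta_n|<r_n\to0$.

**Efficiency.** Use the steps (4.2). Only finitely many projections are active, almost surely if $b=1$ and on the event just found if $b<1$. Up to a term that is bounded in $n$, (6.7) then gives
$$\sum_{k<n}\frac{\Delta_{k+1}-\Delta_k}{\gamma_k}+I\sum_{k<n}\Delta_k=\sum_{k<n}\xi_k+\sum_{k<n}(J_k+I)\Delta_k+\sum_{k<n}R_k.\tag{6.9}$$

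Choose $p\in(1,2a)$. Since $\Delta_k$ is bounded, Hölder's inequality gives $\mathbb EA_k|\Delta_k|^2=O(\gamma_k^{1/p})$. The last sum is thus $o(\sqrt n)$ in $\mathbb L_1$.

Apply (6.6) to $J_k+I$. The martingale $\sum_{k<n}m_k\Delta_k$ has variance $o(n)$. Summation by parts gives $\sum_{k<n}(z_k-z_{k+1})\Delta_k=\mathcal O(1+\sum_{k<n}\gamma_k)$. The right side of (6.9) is therefore $\sum_{k<n}\xi_k+o_{\mathbb P}(\sqrt n)$.

If $a<1$, summation by parts and the mean square bound show that the first sum on the left has $\mathbb L_2$ norm $O(n^{a/2})=o(\sqrt n)$. If $a=1$ and $\gamma I=\mathrm{Id}$, the left side telescopes to $I\big((n+n_0-1)\Delta_n-(n_0-1)\Delta_0\big)$. In both cases (4.1) follows. ∎

### 6.4 Proof of Theorem 4.3

The likelihood of (4.3) is the partition function of a disordered pinning model (Giacomin, 2007). Douc et al. (2011) observed that ergodicity without a rate need not separate the observation laws of different parameters exponentially. We first show that every signal that is not geometrically ergodic has a set that it can almost avoid at subexponential cost. Put
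$$N_n=\sum_{k=0}^{n-1}1_{\mathcal C}(X_k),\qquad\psi(n)=-\log\mathbb E\,2^{-N_n}.$$

**Lemma 6.7.** *Let $\mathcal C$ be given by (F3). If the signal is ergodic but not geometrically ergodic, then $\psi(n)=o(n)$.*

*Proof.* Let $m$ and $\epsilon$ be as in (F3). Write $\nu=\pi(\cdot|\mathcal C)$, $\mathsf K(x,dx')=2^{-1_{\mathcal C}(x)}P(x,dx')$ and $u(n)=\nu\mathsf K^n(\mathcal C)$. Then $\nu\mathsf K^{L+m}\geq u(L)2^{-m}\epsilon\,\nu$ for every $L$. Iterating, and using $\pi\geq\pi(\mathcal C)\nu$,
$$\limsup_n\frac{\psi(n)}n\le-\frac{\log(u(L)2^{-m}\epsilon)}{L+m}.$$
This proves the lemma if $\limsup_LL^{-1}\log u(L)=0$. Otherwise $u(n)\le Ce^{-cn}$, and we show that the signal is then geometrically ergodic.

Decompose the stationary chain according to its last visit to $\mathcal C$ before time $0$ and its first visit from time $n$ on. This gives
$$\mathbb E2^{-N_n}\le2\sum_{i\geq1}\sum_{k\geq n}u(i+k)\le Ce^{-cn}.$$

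Construct the chain as follows. Whenever it is in $\mathcal C$ and no trial is in progress, begin a trial of $m$ steps. The trial succeeds with probability $\epsilon$, independently of the past. Draw its final state from $\nu$ on success, and from the residual kernel otherwise. Draw the intermediate states from their conditional law given the endpoints. Let $\mathsf T$ be the end of the first successful trial.

At least $N_n/m$ trials begin before time $n$. For $t>0$,
$$\mathbb P(\mathsf T>n+m)\le2^{tn}\,\mathbb E2^{-N_n}+(1-\epsilon)^{tn/m},$$
which decays exponentially when $t$ is small. Thus $V(x)=\mathbb E_xe^{c\mathsf T}$ satisfies $\pi(V)<\infty$ for some $c>0$. Conditioning on the first step or trial,
$$PV=e^{-c}V\ \text{ off }\mathcal C,\qquad P^mV\le e^{-cm}V+\nu(V)\ \text{ on }\mathcal C.$$
Restrict the chain to an absorbing set of full measure on which $V$ is finite. Then (F4) applies with $\lambda=e^{-c/2}$, $n(x)\in\{1,m\}$ and $\mathcal C'=\mathcal C\cap\{V\le v_0\}$, for large $v_0$. Integrating its conclusion against $\pi$ shows that $\beta(n)$ decays exponentially, a contradiction. ∎

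The last lemma controls the sum of the RML increments without using any stability of the filter.

**Lemma 6.8.** *In the model (4.3), let $\boldsymbol\theta$ be predictable with $|\theta_k|\le1/4$. With probability at least $1-\varepsilon$, for all $n\geq1$,*
$$\Big|\sum_{k<n}s_k\Big|\le\varphi(n):=8\sqrt{n\,w_n},\qquad w_n=\psi(n)+\log\frac{2n(n+1)}\varepsilon.$$

*Proof.* For $|u|\le1/4$, let
$$F_n(u)=\log\big(2^nZ_n(\boldsymbol\theta+u)\big)=\log\mathbb E'\prod_{k<n}\big(1+(\theta_k+u)Y_k1_{\mathcal C}(X_k')\big),$$
where $\mathbb E'$ integrates an independent copy of the signal. Then $\sum_{k<n}s_k=F_n'(0)$.

Each factor is at least $1/2$, and equals one off $\mathcal C$. Hence $F_n(0)\geq-\psi(n)$ and $|F_n'|\le2n$. The second derivative of $F_n$ is a variance plus an average of the second derivative of the logarithm of the product. So $F_n''\geq-4n$.

Under $\mathbb P$ the $Y_k$ are independent fair signs. By predictability, $\mathbb Ee^{F_n(u)}=1$ for each fixed $u$. Let $u_n=\min(1/4,\sqrt{w_n/n})$. Markov's inequality and a union bound show that, with probability at least $1-\varepsilon$,
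$$F_n(\pm u_n)-F_n(0)\le w_n\quad\text{for all }n\geq1.$$
On this event Taylor's formula gives $|F_n'(0)|\le w_n/u_n+2nu_n$. If $u_n<1/4$, the right side equals $3\sqrt{nw_n}$. Otherwise $w_n\geq n/16$, and $|F_n'(0)|\le2n\le8\sqrt{nw_n}$. ∎

We now prove Theorem 4.3. Apply Lemma 6.8 to the sequence generated by Algorithm 1, and work on the resulting event. Until a projection is active, $\theta_n-\theta_0=\sum_{k<n}\gamma_ks_k$. By induction, no projection is active as long as these sums stay below $\delta/2$ in absolute value.

For a constant step, the sum is at most $\gamma\varphi(n)$ in absolute value. For steps decreasing to zero, summation by parts and the monotonicity of $\varphi$ give
$$\sup_n\Big|\sum_{k<n}\gamma_ks_k\Big|\le\sum_{k\geq1}(\gamma_{k-1}-\gamma_k)\varphi(k).\tag{6.10}$$

For part 1, Lemma 6.7 gives $\varphi(n)=o(n)$. Thus $\gamma\varphi(\lfloor T/\gamma\rfloor)\to0$, which proves the claim for constant steps. Next choose increasing integers $k_j\geq4^j$, $j\geq1$, with $\varphi(k_j)\le2^{-j}k_j$. Set
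$$\gamma_n=\varepsilon\sum_{j:\,k_j>n}\frac1{k_j}.$$
This sequence is nonincreasing, $\sum_n\gamma_n=\infty$, and $(\sum_n\gamma_n^2)^{1/2}\le\varepsilon\sum_jk_j^{-1/2}<\infty$. It is therefore admissible, and the right side of (6.10) is at most $\varepsilon$.

For part 2, $\psi(n)\le Kn^b$, so $\varphi(n)\le Cn^{(1+b)/2}$. The right side of (6.10) is at most
$$C\sum_{k\geq1}(k+n_0)^{-a-1}k^{(1+b)/2}\le Cn_0^{(1+b)/2-a},$$
which is below $\delta/2$ for large $n_0$. ∎
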